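# Noisy NOVA: Linear-Cost Knowledge Discovery from Imperfect Retraining Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a discovery loop find when the scores used to retrain it are noisy? In the NOVA model of Avestimehr, Duffy and Médard, $D$ discoveries from a Zipf base with exponent $\alpha>1$ cost $\Theta(D^\alpha)$ under a fixed anchor. Without an anchor, a persistent score advantage causes lock-in. We add bounded, independent, mean-zero errors to the scores and show that the picture changes.

Without an anchor, we give a necessary and sufficient condition for discovery to continue forever. Strictly inside it the cost is linear, but almost all valid artifacts are missed. With an anchor of order $1/\log t$, we determine the exact discovery exponent and a sharp coverage threshold. When the valid tail dominates, every noise law has an interval of anchor strengths in which the cost is $\Theta(D)$ and every valid artifact is eventually found, even with a small reward for repetition. When the candidate space has a heavier tail, with exponent $\beta<\alpha$, and the scores are pure noise, exactly one anchor strength gives cost $D^{\alpha/\beta+o(1)}$. This matches the best exponent available to any search that learns validity only from the verifier.

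## 1 Introduction

Must a generator with a Zipf tail face diminishing returns? The NOVA framework [1] studies a loop that samples candidates, verifies them, stores the accepted ones and retrains. Retraining multiplies the probability of each artifact by the exponential of a score and pulls the result toward a base distribution. Two results of [1] describe this rule. With a fixed anchor and bounded scores, $D$ discoveries cost $\Theta(D^\alpha)$. With no anchor, an artifact that keeps scoring below an accepted one may never be found.

Scores that extend beyond the verified batch are estimates, and the rule compounds their errors. A Zipf tail holds an unlimited supply of rare artifacts, so some will have long runs of favorable errors. Do these artifacts take over the generator? Do they accelerate discovery, or bury it under invalid candidates? Can a loop driven by such errors be both fast and complete?

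### 1.1 Overview and Contributions

We keep the retraining rule of [1] and let the score combine a validity signal, an archive reward and independent noise. Nothing in the rule penalizes repetition.

**A sharp lock-in threshold.** Without an anchor, the valid tail, the archive and the ambient tail each grow at an explicit exponential rate. Discovery continues forever exactly when neither of the last two outgrows the first (Theorem 2).

**A coverage threshold.** For an anchor $\lambda_t\sim1/(a\log t)$, the loop finds every valid artifact below a critical value of $a$. Above it, the loop finds a set of density zero (Theorem 3).

**The exact discovery exponent.** We compute the exponent for every $a$ and every noise law, under an explicit bound on the archive reward (Theorem 4). With pure noise, its maximum equals that of exhaustive search in decreasing order of base probability (Corollary 5).

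**Linear cost with complete coverage.** When the valid tail dominates, linear cost begins strictly before coverage is lost. The resulting window survives a positive archive reward (Theorem 6).

### 1.2 Related Work

**Discovery and occupancy.** The closest work is [1]. Its cost law rests on occupancy theory for a fixed distribution [2, 3]. Random-environment versions draw the frequencies once and then hold them fixed [4]. Urn models with triggering change the discovery law by enlarging the state space [5]. Here the support is fixed and the frequencies move.

**Competing particles.** Exponential fronts keep their shape under independent increments [6, 7]. The growth rate $g_\nu$ below is the known speed of such a front, and this invariance is the idea behind Proposition 1(ii). Our large-deviation calculations resemble those for the random energy model [8, 9]. Bernard, Bouchaud and Le Doussal [10] use that model to predict phases of noisy growth with redistribution, and note a crossover at inverse-logarithmic redistribution rates. We study a different object: the set of distinct artifacts sampled, with feedback from that set.

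**Random rewards.** Reward perturbation is an established exploration device [11, 12]. We know of no earlier discovery exponent or coverage threshold for it on a heavy-tailed domain.

**Guesswork.** Enumeration in decreasing order of probability is the classical optimal search [13]. Independent guesses can match its exponent if the sampling distribution is deliberately flattened [14, 15]. Our loop reaches the enumeration exponent while each generator keeps the original Zipf exponent.

## 2 Problem Formalization: NOVA with Noisy Scores

Let $\mathcal X$ be a countably infinite candidate space, $\mathcal K\subseteq\mathcal X$ the valid artifacts, and $B$ a positive base distribution.

**Assumption 1 (Zipf tails).** List $\mathcal X$ as $x_1,x_2,\dots$ and $\mathcal K$ as $k_1,k_2,\dots$ in decreasing order of $B$. Then
$$B(x_j)\asymp j^{-\beta},\qquad B(k_j)\asymp j^{-\alpha},\qquad 1<\beta\le\alpha .$$

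**The loop.** Start from $Q_0=B$ and an empty archive $\mathcal K_0^+$. Iteration $t\ge0$ has four steps.

1. **Generate:** draw a fixed number $N$ of candidates independently from $Q_t$.
2. **Verify:** accept each valid occurrence independently with probability $r\in(0,1]$, and reject invalid ones.
3. **Accumulate:** add the accepted artifacts to $\mathcal K_t^+$ to form $\mathcal K_{t+1}^+$.
4. **Retrain:** for a deterministic anchor $\lambda_t\ge0$ and $\rho_t=1/(1+\lambda_t)$, set
$$Q_{t+1}(x)\propto Q_t(x)^{\rho_t}B(x)^{1-\rho_t}e^{\rho_ts_t(x)} .$$

This is the KL-regularized update of [1], with the step size absorbed into the score. We take
$$s_t(x)=\mu\,\mathbf 1\{x\in\mathcal K\}+\Delta\,\mathbf 1\{x\in\mathcal K_{t+1}^+\}+\xi_t(x),\qquad \mu,\Delta\ge0 .$$
The errors $\xi_t(x)$ are i.i.d. over $t$ and $x$, bounded, nonconstant and of mean zero. They are independent of the randomness used for sampling and verification. The case $\mu=\Delta=0$ is *pure noise*.

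The loop is *unanchored* if $\lambda_t\equiv0$. It has a *logarithmic anchor* if $\lambda_t\log t\to1/a$ with $a\in(0,\infty)$. A larger $a$ means a weaker anchor.

**Key quantities.** Write $D_T=|\mathcal K_T^+|$ and $M_t^{\rm new}=Q_t(\mathcal K\setminus\mathcal K_t^+)$. Let $\mathcal F_t$ be the history before generation at iteration $t$. The cost of $D$ expected discoveries is
$$R_{\rm cum}(D)=c_{\rm gen}N\min\{T:\mathbb E D_T\ge D\}.$$

- Discovery is **linear** if for every $\varepsilon>0$ there is $c>0$ such that $\Pr(D_T\ge cT)\ge1-\varepsilon$ for all large $T$. Then $\mathbb E D_T=\Theta(T)$ and $R_{\rm cum}(D)=\Theta(c_{\rm gen}D)$.
- Coverage is **complete** if $\mathcal K_\infty^+=\mathcal K$ almost surely.
- Coverage is **thin** if $|\{j\le n:k_j\in\mathcal K_\infty^+\}|=o(n)$ almost surely.

The noise enters through
$$\Lambda(z)=\log\mathbb E e^{z\xi},\qquad \Psi(z)=\int_0^z\frac{\Lambda(y)}{y}\,dy,\qquad J(z)=z\Psi'(z)-\Psi(z).$$
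Both $\Lambda$ and $\Psi$ are strictly convex and vanish to second order at zero. Hence $\Lambda(z)/z$, $\Psi(z)/z$ and $J(z)$ are strictly increasing for $z>0$.

The first result rules out two simple explanations for any speedup.

**Proposition 1 (Exact scores and single generators).** *Consider any anchor schedule.*

*(i) If the noise is removed, then $\mathbb E D_T=O(T^{1/\alpha})$ for all $\mu,\Delta\ge0$.*

*(ii) With noise and $\Delta=0$, for every $\varepsilon>0$ there is $M$, independent of $t$, with the following property. With probability at least $1-\varepsilon$, the $j$-th largest probability of $Q_t(\cdot\mid\mathcal K)$ lies in $[M^{-1}j^{-\alpha},Mj^{-\alpha}]$ for every $j$.*

The proof is in Appendix A. Thus the validity signal alone cannot improve the exponent, and the noise does not flatten the generator. The gains below come from turnover in which artifacts hold the top ranks.

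## 3 Lock-In, Takeover, and Coverage

### 3.1 Unanchored Retraining

For $\nu>1$, put $g_\nu=\nu\Lambda(1/\nu)$, so that $0<g_\alpha\le g_\beta$.

**Theorem 2 (Sharp threshold for continued discovery).** *Suppose the loop is unanchored.*

*(i) If $\Delta>g_\alpha$ or $\mu<g_\beta-g_\alpha$, then $D_\infty<\infty$ almost surely.*

*(ii) Otherwise $D_\infty=\infty$ almost surely. If in addition $\Delta<g_\alpha$, discovery is linear.*

*(iii) In all cases coverage is thin.*

The proof is in Appendix B.

**Remark 1 (Two ways to stop).** The condition $\Delta>g_\alpha$ is archive lock-in. Its threshold is positive because the undiscovered tail gains weight at rate $g_\alpha$, although each of its members has mean-zero errors. The condition $\mu<g_\beta-g_\alpha$ is a different failure, in which the heavier tail of invalid candidates takes over. It can occur with a perfect verifier, no archive reward, and scores that favor valid artifacts on average.

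### 3.2 Coverage under a Logarithmic Anchor

Define
$$\psi=\max\{\alpha\Psi(1/\alpha),\ \beta\Psi(1/\beta)-\mu\},\qquad G(z)=\psi z-\Psi(z).$$
The strictly concave function $G$ vanishes at $0$ and at one point $z_1\in[1/\alpha,1/\beta]$. It has its maximum at a point $z_0\in(0,z_1)$, where $\Psi'(z_0)=\psi$ and $G(z_0)=J(z_0)$. Set
$$a_*=\frac1{J(z_1)},\qquad a_{\rm cov}=\frac1{J(z_0)} .$$
Since $z_0<z_1$, **we have $a_*<a_{\rm cov}$ for every noise law.**

The next two theorems use the condition
$$\Delta\le\psi-\alpha\Psi(1/\alpha),\tag{1}$$
which always allows $\Delta=0$.

**Theorem 3 (Coverage threshold).** *Consider a logarithmic anchor. If $a<a_{\rm cov}$ and (1) holds, coverage is complete. If $a>a_{\rm cov}$, coverage is thin for every $\Delta\ge0$.*

The proof is in Appendix C. A fixed artifact leads the generator only at rare times, and $a_{\rm cov}$ determines whether there are infinitely many of them.

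## 4 Discovery Rate and Cost Scaling

### 4.1 The Exact Exponent

**Theorem 4 (Discovery exponent).** *Consider a logarithmic anchor, assume (1), and let*
$$\chi(a)=\min_{1/\alpha\le z\le1}\frac{1-aG(z)}{\alpha z}.$$
*If $\chi(a)>0$, then $D_T=T^{\chi(a)+o(1)}$ almost surely and in expectation. Consequently*
$$R_{\rm cum}(D)=c_{\rm gen}D^{1/\chi(a)+o(1)} .$$
*If $\chi(a)<0$, then $\mathbb E D_\infty<\infty$.*

The proof is in Appendix C. As $a\downarrow0$, the formula returns the exponent $1/\alpha$ of [1].

**Corollary 5 (Optimal anchoring).** *Assume (1).*

*(i) The function $\chi$ is concave, with maximum $1/(\alpha z_1)$. This is attained at $a_*$, where coverage is complete. If $z_1>1/\alpha$, the maximizer is unique and $\chi(a)<0$ for large $a$.*

*(ii) For $\mu=0$, the maximum is $\beta/\alpha$, and $a_*=1/J(1/\beta)$ does not depend on $\alpha$.*

*(iii) Let $\mathcal X=\mathbb N$ and $B(x)\propto x^{-\beta}$, and make each $x$ valid independently with probability $x^{\beta/\alpha-1}$. Then Assumption 1 holds almost surely. Every procedure that learns about $\mathcal K$ only through $N$ verifier calls per iteration satisfies $D_T\le T^{\beta/\alpha+o(1)}$ almost surely.*

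The proof is in Appendix C. On these instances, retraining on pure noise has the optimal exponent, although it never consults a record of past candidates.

### 4.2 Linear Cost with Complete Coverage

Say that *the valid tail dominates* if $\alpha=\beta$ or $\mu>\beta\Psi(1/\beta)-\alpha\Psi(1/\alpha)$. Then $z_1=1/\alpha$, and condition (1) allows only $\Delta=0$. The next theorem removes the $o(1)$ from the exponent and permits a positive archive reward. Define
$$\Delta_0(a)=\sup_{0<y<1/\alpha}\frac{aG(y)-(1-\alpha y)}{ay}.$$

**Theorem 6 (The linear and complete window).** *Suppose the valid tail dominates and the anchor is logarithmic with $a>a_*$. Then $\Delta_0(a)>0$, and $\Delta_0(a)\uparrow\psi$ as $a\to\infty$.*

*(i) If $\Delta<\Delta_0(a)$, discovery is linear:*
$$R_{\rm cum}(D)=\Theta(c_{\rm gen}D).$$

*(ii) If also $a<a_{\rm cov}$, coverage is complete.*

*(iii) If $\Delta>\psi$, then $D_T=O(T^{1-c})$ almost surely for some $c>0$.*

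The proof is in Appendix D. Part (iii) shows that the bound on $\Delta$ is sharp as $a\to\infty$.

**Remark 2 (Small noise).** Take $\mu=\Delta=0$ and $\xi=\pm s$ with equal probabilities. Let $s\to0$ with $b=as^2/4$ fixed. Then
$$\alpha\chi\to\begin{cases}1+b-b/\beta,&b\le1,\\ 2\sqrt b-b/\beta,&1\le b\le\alpha^2,\\ \alpha+b/\alpha-b/\beta,&b\ge\alpha^2.\end{cases}$$
The thresholds $a_*$ and $a_{\rm cov}$ become $b=\beta^2$ and $b=4\beta^2$. For $\alpha=\beta$, the window therefore spans a factor of four in anchor strength.

**Remark 3 (Contamination).** When $\Delta=0$, the generators do not depend on the verifier, so we may allow a false-positive rate $\delta$. At most $\delta NT$ invalid candidates are accepted in expectation. Under linear discovery their ratio to $\mathbb E D_T$ stays $O(\delta)$, so the contamination trap of [1] does not develop.

## 5 Conclusions, Limitations, and Future Directions

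The Zipf exponent of each generator does not determine the cost of discovery. Score errors continually replace the leading artifacts, and the anchor controls how far into the tail this replacement reaches. Between $a_*$ and $a_{\rm cov}$, a dominant valid tail gives both linear cost and complete coverage.

**Limitations.** The errors are independent across artifacts and iterations, whereas those of a learned scorer are correlated. The domain is infinite, and the constants may be poor when the noise is small. The theorems describe the distribution-level rule and make no claim about neural-network training.

**Open problems.** **(1) Archive feedback:** We have not determined the exponent for archive rewards outside Theorems 4 and 6(i). **(2) Critical cases:** Coverage at $a=a_{\rm cov}$ and the unanchored growth rate at $\Delta=g_\alpha$ remain open. **(3) Shared errors:** Does the window survive when artifacts with a common prefix share part of their noise?

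## Appendix A: Weights and Basic Estimates

Put $\theta=1/\alpha$. Constants $c,C>0$ may depend on the model and on fixed exponents, but not on times or artifacts. Write $f(A)=\sum_{x\in A}f(x)$. Let $\tau_x$ be the iteration at which $x$ is first accepted. Let $\mathcal G_F$ be generated by all errors of the artifacts in $F$, with $\mathcal G_k=\mathcal G_{\{k\}}$.

We use two standard facts.

- **(BC)** By Lévy's conditional Borel–Cantelli lemma, almost surely $D_\infty=\infty$ if and only if $\sum_tM_t^{\rm new}=\infty$. Also, almost surely each $k\in\mathcal K$ with $\sum_tQ_t(k)=\infty$ is discovered.
- **(M)** If $X_T\ge0$ is nondecreasing and $\mathbb E X_T\le T^{b+o(1)}$, then $X_T\le T^{b+o(1)}$ almost surely. This follows from Markov's inequality and Borel–Cantelli along powers of two.

### A.1 Unrolling the Update

Define
$$w_{i,t}=\prod_{l=i}^{t-1}\rho_l,\qquad \sigma_{u,t}=\sum_{i=u}^{t-1}w_{i,t},\qquad \sigma_t=\sigma_{0,t},\qquad h_t(x)=\sum_{i<t}w_{i,t}\,\xi_i(x).$$
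The $h_t(x)$ are i.i.d. in $x$. We write $h_t$ for a generic copy of the process. Its log-moment generating function is $\Lambda_t(z)=\sum_{i<t}\Lambda(zw_{i,t})$. Set
$$Y_t(x)=B(x)e^{h_t(x)},\qquad V_t(x)=Y_t(x)e^{-\mu\sigma_t\mathbf 1\{x\notin\mathcal K\}},\qquad W_t(x)=\begin{cases}V_t(x)e^{\Delta\sigma_{\tau_x,t}},&\tau_x<t,\\V_t(x),&\text{otherwise.}\end{cases}$$
Induction on $t$ gives $Q_t(x)=W_t(x)/W_t(\mathcal X)$. The relevant scales are
$$n_t=e^{\alpha\Lambda_t(1/\alpha)},\qquad n_t'=e^{\beta\Lambda_t(1/\beta)},\qquad m_t=\max\{n_t,\ e^{-\mu\sigma_t}n_t'\}.$$

For $S>0$, Assumption 1 gives
$$cS^\theta-1\le|\{k\in\mathcal K:SB(k)\ge1\}|\le CS^\theta.\tag{2}$$
If $0\le y<\theta<y+z$, it also gives
$$\sum_{k\in\mathcal K}B(k)^y\min\{1,(SB(k))^z\}\le CS^{\theta-y}.\tag{3}$$
For $S\ge1$, split the sum at rank $S^\theta$. For $S<1$, the sum is at most $CS^z\le CS^{\theta-y}$. Both estimates hold on $\mathcal X$ with $1/\beta$ in place of $\theta$.

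### A.2 Total Weight and Exposure

**Lemma 7 (Total weight).** *For every $t$, every $v>0$ and every finite set $F$,*
$$\mathbb E\min\Big\{1,\frac{Y_t(\mathcal K)}{vn_t}\Big\}\le Cv^{-\theta},\qquad \Pr\big(Y_t(\mathcal K\setminus F)<vn_t\big)\le e^{1+|F|-cv^{-\theta}}.$$
*The same holds with $(\mathcal X,n_t',1/\beta)$ in place of $(\mathcal K,n_t,\theta)$. Consequently $V_t(\mathcal X)/m_t$ is tight, and $\mathbb E[m_t/V_t(\mathcal X\setminus F)]$ is bounded by a constant depending only on $|F|$ and the model.*

*Proof.* Note that $\mathbb E(e^{h_t}/n_t)^\theta=1$. For the first bound, use subadditivity of $\min\{1,\cdot\}$ and apply (3) with $y=0$, $z=1$ and $S=e^{h_t}/(vn_t)$.

By (2), the independent events $\{Y_t(k)\ge vn_t\}$, $k\in\mathcal K\setminus F$, have total probability at least $cv^{-\theta}-1-|F|$. The second bound is a bound on the probability that none occurs. The argument on $\mathcal X$ is identical.

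Finally, $V_t(A)$ lies between the maximum and the sum of $Y_t(A\cap\mathcal K)$ and $e^{-\mu\sigma_t}Y_t(A)$. This gives both consequences. ∎

**Lemma 8 (Exposure).** *For $x\in\mathcal K$ and any $k$,*
$$\Pr(\tau_x=u\mid\mathcal G_{\{x,k\}})\le C\min\{1,Y_u(x)/m_u\}.\tag{4}$$
*For $0<z\le1$, it follows that*
$$\Pr(\tau_x<T)\le CB(x)^z\,\Sigma_T(z),\qquad \Sigma_T(z)=\sum_{u<T}e^{\Lambda_u(z)}m_u^{-z}.\tag{5}$$
*If $\Sigma_\infty(z)<\infty$ for some such $z$, coverage is thin.*

*Proof.* Condition first on the whole noise array. While $x$ is undiscovered,
$$Q_u(x)\le Y_u(x)/V_u(\mathcal X\setminus\{x,k\}).$$
So the conditional probability of $\tau_x=u$ is at most $N$ times this ratio. The denominator is independent of $\mathcal G_{\{x,k\}}$, and Lemma 7 gives (4). The inequality $\min\{1,v\}\le v^z$ gives (5).

If $\Sigma_\infty(z)<\infty$, then $\sum_jj^{-1}\mathbf 1\{\tau_{k_j}<\infty\}$ has finite mean. Kronecker's lemma now gives thin coverage. ∎

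### A.3 The Logarithmic Anchor

Let $L_t=\lceil(\log t)^3\rceil$ and $\tilde h_t(x)=\sum_{i=t-L_t}^{t-1}w_{i,t}\xi_i(x)$. These truncated sums are independent of $\mathcal F_{t-L_t}$.

**Lemma 9.** *Under a logarithmic anchor, the following hold.*

*(i) For large $t$, we have $\sup_x|h_t(x)-\tilde h_t(x)|\le1$, and $\sigma_{u,t}\ge c\min\{t-u,\log t\}$ for all $u<t$.*

*(ii) For fixed $u$ and real $z$, we have $\sigma_{u,t}/\log t\to a$ and $\Lambda_t(z)/\log t\to a\Psi(z)$. In particular $m_t=t^{a\psi+o(1)}$.*

*(iii) For $z,\varepsilon>0$,*
$$\Pr\big(\tilde h_t\ge(a\Psi'(z)-\varepsilon)\log t\big)\ge t^{-aJ(z)-o(1)}.$$

*Proof.* Uniformly for $t-L_t\le i<t$, we have $\lambda_i\sim1/(a\log t)$. Thus $\sum_{i<t-L_t}w_{i,t}\le te^{-c(\log t)^2}\to0$. Also $w_{i,t}\ge e^{-2/a}$ when $t-i\le\log t$ and $t$ is large. This proves (i).

Next, $w_{i+1,t}-w_{i,t}=\lambda_iw_{i,t}$, where $w_{t,t}=1$. If $f(w)/w$ extends continuously to $[0,1]$, a Riemann sum gives
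$$\frac1{\log t}\sum_{i=t-L_t}^{t-1}f(w_{i,t})\to a\int_0^1\frac{f(w)}w\,dw,$$
and the earlier terms sum to $o(1)$. Taking $f(w)=w$ and $f(w)=\Lambda(zw)$ proves (ii).

For (iii) we use the Gärtner–Ellis theorem [16, Theorem 2.3.6] in the following form. Suppose $b_t\to\infty$ and $b_t^{-1}\log\mathbb E e^{zX_t}\to\Phi(z)$, with $\Phi$ finite and differentiable on $\mathbb R$. Then
$$\liminf_t b_t^{-1}\log\Pr\big(X_t>(\Phi'(z)-\varepsilon)b_t\big)\ge\Phi(z)-z\Phi'(z).$$
Apply this with $X_t=\tilde h_t$, $b_t=\log t$ and $\Phi=a\Psi$. ∎

### A.4 Proof of Proposition 1

(i) Without noise, an undiscovered valid $k$ has $Q_t(k)\le B(k)/B(\mathcal K)$. Hence $\mathbb E D_T\le\sum_k\min\{1,NTB(k)/B(\mathcal K)\}$, and (3) applies.

(ii) Let $\mathcal N(v)$ count the $k\in\mathcal K$ with $Y_t(k)\ge vn_t$. It is a sum of independent indicators. By (2), its mean lies between $cv^{-\theta}-1$ and $Cv^{-\theta}$. For large $M$, Chernoff bounds give
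$$\Pr\big(\mathcal N(Mj^{-\alpha})\ge j\big)\le(eCM^{-\theta})^j,\qquad \Pr\big(\mathcal N(M^{-1}j^{-\alpha})<j\big)\le e^{-(cM^\theta-1)j/8}.$$
The sums over $j$ tend to zero as $M\to\infty$, uniformly in $t$. It remains to divide the ranked weights by $Y_t(\mathcal K)$. By Lemma 7, both $Y_t(\mathcal K)/n_t$ and its reciprocal are tight. ∎

## Appendix B: Turnover and Unanchored Retraining

The main estimate shows that accepted artifacts lose weight relative to the valid tail, despite the archive reward.

**Lemma 10 (Decay after acceptance).** *Consider any schedule. Let $0<y<\theta$, $u<t$ and $\Gamma_t=\alpha\Lambda_t(\theta)/\sigma_t$. Then*
$$\mathbb E\sum_{x:\tau_x=u}\Big(\frac{W_t(x)}{n_t}\Big)^y\le C\exp\big\{-\sigma_{u,t}\,[\,y(\Gamma_t-\Delta)-\Lambda(y)\,]\big\}.$$
*The same bound holds conditionally on $\mathcal G_k$ if $k$ is omitted from the sum.*

*Proof.* Apply (4), using $m_u\ge n_u$, and then (3) with $z=1$. In both versions the expectation is at most
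$$Ce^{y\Delta\sigma_{u,t}}\,\mathbb E\big[(e^{h_t}/n_t)^y(e^{h_u}/n_u)^{\theta-y}\big].$$
Put $w_i=w_{i,t}$. Put $w_i'=w_{i,u}$ for $i<u$, and $w_i'=0$ otherwise. The logarithm of the last expectation equals
$$\sum_{i<t}\Big[\Lambda\big(yw_i+(\theta-y)w_i'\big)-\alpha y\,\Lambda(\theta w_i)-(1-\alpha y)\Lambda(\theta w_i')\Big].$$
The terms with $i<u$ are nonpositive by convexity, since $yw_i+(\theta-y)w_i'=\alpha y(\theta w_i)+(1-\alpha y)(\theta w_i')$.

For $i\ge u$, convexity gives $\Lambda(yw_i)\le w_i\Lambda(y)$. Moreover $w_i$, and hence $\Lambda(\theta w_i)/w_i$, is nondecreasing in $i$. The $w_i$-weighted average of this ratio over $i\ge u$ is therefore at least its average over all $i<t$:
$$\sum_{i=u}^{t-1}\Lambda(\theta w_i)\ge\sigma_{u,t}\,\Lambda_t(\theta)/\sigma_t .$$
Combining these bounds proves the lemma. ∎

**Lemma 11 (Turnover criterion).** *Suppose $m_t=n_t$ for large $t$. Suppose also that there is $y>0$ such that, for all integers $\ell\ge0$ and all $v>0$,*
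$$\limsup_{t\to\infty}\Pr\big(W_t(\mathcal K_{t-\ell}^+)>vn_t\big)\le Cv^{-y}e^{-c\ell}.\tag{6}$$
*Then discovery is linear.*

*Proof.* Fix $\varepsilon>0$. We have $W_t(\mathcal X)\le V_t(\mathcal X)+W_t(\mathcal K_t^+)$ and $W_t(\mathcal K)\ge Y_t(\mathcal K)$. By Lemma 7 and (6), we can choose $M$, then $v$, then $\ell$, so that for large $t$ each of the following fails with probability at most $\varepsilon$:
$$W_t(\mathcal X)\le Mn_t,\qquad W_t(\mathcal K)\ge2vn_t,\qquad W_t(\mathcal K_{t-\ell}^+)\le vn_t .$$
Call $t$ *good* if all three hold. This event is in $\mathcal F_t$, and it implies $Q_t(\mathcal K\setminus\mathcal K_{t-\ell}^+)\ge v/M$.

Choose $H\asymp T/(\ell+1)$ times in $[T/2,T)$, spaced $\ell+1$ apart. By Markov's inequality, at least half are good with probability at least $1-6\varepsilon$.

Call a chosen time $t$ *successful* if its first candidate is accepted and lies outside $\mathcal K_{t-\ell}^+$. By the spacing, different successes yield different artifacts. A good time succeeds with conditional probability at least $rv/M$. Azuma's inequality now gives $D_T\ge rvH/(4M)$ with probability at least $1-6\varepsilon-o(1)$. ∎

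**Proof of Theorem 2.** Here $\sigma_{u,t}=t-u$, $n_t=e^{g_\alpha t}$, $n_t'=e^{g_\beta t}$ and $\Gamma_t=g_\alpha$.

*Part (i).* By Lemma 7 and Borel–Cantelli, almost surely for large $t$,
$$Y_t(\mathcal K)\le t^{2\alpha}e^{g_\alpha t},\qquad Y_t(\mathcal X)\ge t^{-1}e^{g_\beta t}.$$
Also $M_t^{\rm new}\le Y_t(\mathcal K)/W_t(\mathcal X)$.

If $\mu<g_\beta-g_\alpha$, the bound $W_t(\mathcal X)\ge e^{-\mu t}Y_t(\mathcal X)$ makes $M_t^{\rm new}$ summable. If $\Delta>g_\alpha$ and some $x$ is discovered, the strong law gives $W_t(x)=e^{\Delta t+o(t)}$, with the same consequence. Apply (BC).

*Part (ii).* Now $m_t=n_t$. Suppose first that $\Delta<g_\alpha$. Since $\Lambda(y)=O(y^2)$, we can choose $y<\theta$ with $y(g_\alpha-\Delta)>\Lambda(y)$. Sum Lemma 10 over $u<t-\ell$. Subadditivity of $v\mapsto v^y$ and Markov's inequality give (6), so discovery is linear.

It remains to show $D_\infty=\infty$ for all $\Delta\le g_\alpha$. Fix a finite $A\subset\mathcal K$, and let $\mathcal T$ be the set of times at which $h_t(x)\le0$ for every $x\in A$. By the central limit theorem, $\Pr(t\in\mathcal T)\to2^{-|A|}$. The Hewitt–Savage law then shows that $\mathcal T$ is almost surely infinite.

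On $\{\mathcal K_\infty^+=A\}$, every $t\in\mathcal T$ satisfies $W_t(A)\le e^{\Delta t}\le n_t$. Hence
$$M_t^{\rm new}\ge\frac{Y_t(\mathcal K\setminus A)}{n_t+V_t(\mathcal X\setminus A)}.$$
The right side is independent of $\mathcal G_A$, which determines $\mathcal T$. Its reciprocal is tight by Lemma 7. Fatou's lemma, applied given $\mathcal G_A$, shows that its upper limit along $\mathcal T$ is almost surely positive. By (BC), the event $\{\mathcal K_\infty^+=A\}$ is null. There are only countably many such $A$.

*Part (iii).* For $0<z<\theta$ we have $\Lambda(z)<zg_\alpha$, so $\Sigma_\infty(z)<\infty$. Apply Lemma 8. ∎

## Appendix C: Coverage and the Discovery Exponent

Throughout this appendix the anchor is logarithmic. By Lemma 9,
$$e^{\Lambda_t(z)}m_t^{-z}=t^{-aG(z)+o(1)}.\tag{7}$$

**Lemma 12 (Coverage criterion).** *Suppose $a<a_{\rm cov}$. Suppose also that for all $k\in\mathcal K$ and $\varepsilon>0$, almost surely*
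$$\Pr\big(W_t(\mathcal X\setminus\{k\})\le t^{a\psi+\varepsilon}\mid\mathcal G_k\big)\to1.\tag{8}$$
*Then coverage is complete.*

*Proof.* Choose $z>z_0$ with $aJ(z)<1$, and then $\varepsilon>0$ with $a\Psi'(z)>a\psi+3\varepsilon$. Fix $k$, and choose times $t_i=i^{1+o(1)}$ whose windows $[t_i-L_{t_i},t_i)$ are disjoint.

The events $\{\tilde h_{t_i}(k)\ge(a\Psi'(z)-\varepsilon)\log t_i\}$ are independent. By Lemma 9(iii), their probabilities have infinite sum. Hence $Y_t(k)\ge t^{a\psi+\varepsilon}$ on an almost surely infinite set of times determined by $\mathcal G_k$.

By (8) and Fatou's lemma, $W_t(\mathcal X\setminus\{k\})\le t^{a\psi+\varepsilon}$ at infinitely many of these times, almost surely. Thus $Q_t(k)\ge1/2$ infinitely often, and (BC) applies. ∎

**Proof of Theorem 3.** If $a>a_{\rm cov}$, then $aG(z_0)>1$. By (7), $\Sigma_\infty(z_0)<\infty$, so coverage is thin.

For the other direction, note that
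$$W_t(\mathcal X\setminus\{k\})\le\overline W_t(k):=e^{\Delta\sigma_t}Y_t(\mathcal K\setminus\{k\})+e^{-\mu\sigma_t}Y_t(\mathcal X\setminus\{k\}).$$
The right side depends only on the errors of artifacts other than $k$. Under (1), both $e^{\Delta\sigma_t}n_t$ and $e^{-\mu\sigma_t}n_t'$ are at most $t^{a\psi+o(1)}$. Lemma 7 therefore gives, for each $\varepsilon>0$,
$$\sup_k\Pr\big(\overline W_t(k)>t^{a\psi+\varepsilon}\big)\to0.\tag{9}$$
This implies (8), and Lemma 12 finishes the proof. ∎

**Proof of Theorem 4.** Write $\chi=\chi(a)$.

*Upper bound.* For $\theta<z\le1$, equations (5) and (3) give
$$\mathbb E D_T\le\sum_{k\in\mathcal K}\min\{1,CB(k)^z\Sigma_T(z)\}\le C\,\Sigma_T(z)^{\theta/z}.$$
By (7), $\Sigma_T(z)\le T^{(1-aG(z))_++o(1)}$, and $\Sigma_T(z)$ is bounded if $aG(z)>1$. Optimize over $z$, using continuity at $z=\theta$. We obtain $\mathbb E D_\infty<\infty$ if $\chi<0$, and $\mathbb E D_T\le T^{\chi+o(1)}$ if $\chi>0$. Fact (M) gives the almost-sure upper bound.

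*Choice of target artifacts.* Suppose $\chi>0$. Let $z$ attain the minimum defining $\chi$, and put
$$v=a\Psi'(z),\qquad I=aJ(z),\qquad \kappa=\chi+(I-1)_+ .$$
The derivative of $(1-aG(z))/z$ is $(aJ(z)-1)/z^2$. Hence $I>1$ forces $z=\theta$, and $I<1$ forces $z=1$. Also
$$\alpha\chi+a\psi=\frac{1+a\Psi(z)}{z}=v+\frac{1-I}z .$$
In each of the cases $I>1$, $I=1$ and $I<1$, this yields
$$\alpha\kappa+a\psi-v=(1-I)_+ .\tag{10}$$
The targets are the first $\lceil T^\kappa\rceil$ valid artifacts. Each has $B(k)\ge cT^{-\alpha\kappa}$.

*Exposure of a target.* Fix $\varepsilon\in(0,\chi/5)$, a target $k$, and $t\in[T/2,T)$. Let $\widetilde W_t(k)$ be $\overline W_t(k)$ computed with $\tilde h_t$ in place of $h_t$. The two differ by a factor of at most $e$. Consider the events
$$\tilde h_t(k)\ge(v-\varepsilon)\log t\qquad\text{and}\qquad \widetilde W_t(k)\le t^{a\psi+\varepsilon}.$$
These events and $\mathcal F_{t-L_t}$ are mutually independent. By Lemma 9(iii) and (9), both events occur with probability at least $T^{-I-\varepsilon}$ for large $T$. When they do, (10) gives
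$$Q_t(k)\ge\tfrac12\min\{1,Y_t(k)/\overline W_t(k)\}\ge T^{-(1-I)_+-3\varepsilon}.$$
Since $I+(1-I)_+=\kappa-\chi+1$, we conclude that
$$\mathbb E[Q_t(k)\mid\mathcal F_{t-L_t}]\ge T^{\chi-1-\kappa-4\varepsilon}.\tag{11}$$

*Counting discoveries.* Choose $H\asymp T/(\log T)^3$ disjoint blocks of iterations $\{t-L_t,\dots,t\}$ with $t\in[T/2,T)$. Call a block *successful* if it makes a discovery, or if the archive already has at least $T^\kappa/2$ members at its start.

If the archive is smaller than this, at least half the targets are undiscovered. Summing (11) over them shows that every block succeeds, given its past, with probability at least $p=\frac r2T^{\chi-1-4\varepsilon}$. The number of successes therefore dominates a binomial variable with parameters $H$ and $p$. Hence
$$\Pr\big(D_T<\min\{T^\kappa/2,\ Hp/2\}\big)\le e^{-Hp/8}.$$
We have $\kappa\ge\chi$ and $Hp=T^{\chi-4\varepsilon-o(1)}$, so these probabilities are summable in $T$. Letting $\varepsilon\downarrow0$ proves the lower bound almost surely and in expectation. ∎

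**Proof of Corollary 5.** (i) As a minimum of affine functions of $a$, $\chi$ is concave. Taking $z=z_1$ gives $\chi(a)\le1/(\alpha z_1)$. The derivative computed above shows that $z_1$ is the minimizer when $a=a_*$. If $z_1>\theta$, then $z_1$ is interior to $[\theta,1]$, so it is the minimizer only when $a=a_*$. In that case $G(\theta)>0$, which makes $\chi(a)$ negative for large $a$. Coverage at $a_*$ follows from Theorem 3.

(ii) When $\mu=0$, we have $z_1=1/\beta$.

(iii) By the strong law for independent indicators, $|\mathcal K\cap[1,n]|\sim(\alpha/\beta)n^{\beta/\alpha}$ almost surely. Thus $k_j\asymp j^{\alpha/\beta}$, which gives Assumption 1.

When a candidate $x$ is first submitted, it is valid with conditional probability $x^{\beta/\alpha-1}$. At most $NT$ distinct candidates are submitted. Averaging over $\mathcal K$ as well as the procedure,
$$\mathbb E D_T\le\sum_{x\le NT}x^{\beta/\alpha-1}=O(T^{\beta/\alpha}).$$
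Apply (M). ∎

## Appendix D: Proof of Theorem 6

Since the valid tail dominates, $\psi=\alpha\Psi(\theta)$ and $m_t=n_t$ for large $t$. Also $\Gamma_t\to\psi$ by Lemma 9.

**The threshold $\Delta_0$.** The function $aG(y)-(1-\alpha y)$ vanishes at $y=\theta$. Its derivative there is $\alpha(1-aJ(\theta))$, which is negative for $a>a_*$. It is therefore positive just to the left of $\theta$, so $\Delta_0(a)>0$. The expression
$$\Delta_0(a)=\sup_{0<y<\theta}\Big\{\psi-\frac{\Psi(y)}y-\frac{1-\alpha y}{ay}\Big\}$$
shows that $\Delta_0(a)\le\psi$ and that $\Delta_0(a)$ increases to $\psi$.

**Part (i).** We verify (6), treating old and recent discoveries separately.

*Old discoveries.* Choose $y'\in(0,\theta)$ with $ay'\Delta<aG(y')-(1-\alpha y')$. The set $\mathcal K_{t-L_t}^+$ has at most $Nt$ members, so
$$\sum_{x\in\mathcal K_{t-L_t}^+}B(x)^{y'}\le Ct^{1-\alpha y'}.$$
This set is independent of $\tilde h_t$, and its members satisfy $W_t(x)\le B(x)e^{1+\tilde h_t(x)+\Delta\sigma_t}$. Using $\mathbb E e^{y'\tilde h_t}\le e^{\Lambda_t(y')}$, we obtain
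$$\mathbb E\Big(\frac{W_t(\mathcal K_{t-L_t}^+)}{n_t}\Big)^{y'}\le t^{\,1-\alpha y'+ay'\Delta-aG(y')+o(1)}\to0.\tag{12}$$

*Recent discoveries.* Since $\Delta<\psi$, we can choose $y\in(0,\theta)$ with $y(\psi-\Delta)>\Lambda(y)$. For large $t$, Lemmas 10 and 9(i) give
$$\mathbb E\Big(\frac{W_t(\mathcal K_{t-\ell}^+\setminus\mathcal K_{t-L_t}^+)}{n_t}\Big)^{y}\le C\sum_{i=\ell+1}^{L_t}e^{-c\min\{i,\log t\}}\le Ce^{-c\ell}+CL_tt^{-c}.\tag{13}$$
Markov's inequality applied to (12) and (13) proves (6). By Lemma 11, discovery is linear.

**Part (ii).** Fix $k\in\mathcal K$ and omit it from the sets in (12) and (13). Both bounds then hold conditionally on $\mathcal G_k$. For (13), this is the conditional form of Lemma 10. For (12), the variables $\tilde h_t(x)$ with $x\ne k$ are independent of $\mathcal F_{t-L_t}\vee\mathcal G_k$.

Now
$$W_t(\mathcal X\setminus\{k\})\le V_t(\mathcal X\setminus\{k\})+W_t(\mathcal K_t^+\setminus\{k\}).$$
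The first term is independent of $\mathcal G_k$ and is controlled by Lemma 7. The second is controlled by the conditional bounds with $\ell=0$. Since $n_t=t^{a\psi+o(1)}$, condition (8) follows. Lemma 12 gives complete coverage.

**Part (iii).** Fix $\Delta'\in(\psi,\Delta)$ and $\varepsilon\in(0,a(\Delta-\Delta'))$. A Chernoff bound with a small negative argument, together with Lemma 9(ii), gives $\Pr(h_t<-\varepsilon\log t)\le t^{-c_1}$ for large $t$ and some $c_1>0$.

Consequently, for each finite $A\subset\mathcal K$ with $|A|>1/c_1$, almost surely $\max_{x\in A}h_t(x)\ge-\varepsilon\log t$ for all large $t$. On $\{D_\infty=\infty\}$, some such $A$ is eventually archived. Then $W_t(\mathcal X)\ge t^{a\Delta'}$ for all large $t$.

Let $D_T'$ count the discoveries made at iterations $1\le t<T$ with $W_t(\mathcal X)\ge t^{a\Delta'}$. By Lemma 7,
$$\mathbb E D_T'\le N\sum_{1\le t<T}\mathbb E\min\{1,Y_t(\mathcal K)t^{-a\Delta'}\}\le C\sum_{1\le t<T}\big(n_tt^{-a\Delta'}\big)^\theta=O(T^{1-c})$$
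for some $c\in(0,1)$. Almost surely $D_T-D_T'$ is bounded, so (M) proves the claim with a slightly smaller $c$. ∎
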